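\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mes}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}{\bar{\eta}}
\newcommand{\NEe}{\tilde{\eta}}
\newcommand{\Hyp}{(\mathbf{H}_0)}

\title{A short proof of convergence of fictitious play \\ in monotone anonymous games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hadikhanloo proved that fictitious play converges in monotone anonymous games with player dependent action sets and unique best responses. We give an elementary proof of the full theorem, including existence and uniqueness of the equilibrium. It uses no fixed point theorem, no tightness argument and no disintegration of measures. The same method applies to online mirror descent.
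\end{abstract}

\tableofcontents

\section{Introduction}

In a first-order mean field game (Lasry, Lions \cite{LL}; Huang, Malham\'e, Caines \cite{HMC}), each member of a continuum of players selects a path issued from their own initial position. The price of the path depends on the distribution of the paths selected by the population. Seen as a game in normal form, this model has two awkward features: the action set varies with the player, and the cost is only lower semicontinuous in the action.

Hadikhanloo \cite{H} introduced a class of anonymous games with these features and asked whether the players can learn the equilibrium. The main result, \cite[Theorem 3.1]{H}, concerns the fictitious play of Brown \cite{Brown}, in which players respond optimally to the average of the past distributions. If the cost is monotone and Lipschitz in the distribution, and best responses are unique, then the distributions of play and their averages converge to the unique equilibrium. Our purpose is to give a simpler proof of this theorem.

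The proof in \cite{H} shows that the regret of the average distribution against itself tends to zero. Most of its machinery serves to turn this fact into convergence. An accumulation point of the averages is just a measure on actions, with no record of who plays what. That record is rebuilt in \cite[Section 6]{H} by lifting the measures to the product of players and actions, and then applying Prokhorov's theorem, the disintegration theorem and the portmanteau theorem. Continuity of the best response and uniqueness of the equilibrium have their own proofs, and existence comes from Schauder's theorem.

The later proofs known to us treat other settings. The closest is that of Hadikhanloo, Silva \cite[Theorem 3.1]{HS}, for a continuous cost on a single compact action set. There the passage to the limit is immediate, because both features above are absent. Perrin et al.\ \cite{P} study finite state models with learning in continuous time. Hadikhanloo, Laraki, Mertikopoulos, Sorin \cite{HLMS} treat finite action sets, and Hough \cite{Hough} treats monotone $C^1$ variational inequalities in $\R^n$. These two works allow multiple best responses, but they are finite dimensional and rely on the approximation theory of differential inclusions.

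Our approach is to avoid rebuilding the record at all. Before the limit is taken, an average of past plays is the law of an explicit random action: draw a player, then draw a round. If its regret against a fixed distribution tends to zero, then along a subsequence this random action is almost surely a minimising sequence, so it converges to the best response of the player drawn. This is Lemma \ref{key}. That one lemma gives the continuity of the best response, identifies the accumulation points, and yields existence and uniqueness of the equilibrium. The only limit theorems it needs are dominated convergence and the extraction of an almost everywhere convergent subsequence from an $L^1$ convergent one.

Several ingredients are borrowed. The quantity $\phi_n$ in Section \ref{FP}, and its control by uniform continuity and Ces\`aro means, come from \cite{H}, which follows Hofbauer, Sandholm \cite{HoSa}. We estimate $\phi_{n+1}$ by splitting it at the latest best response, as Hough does for strongly convex sets in \cite[proof of Theorem 13]{Hough}. Lemma \ref{key} is a well-posedness statement in the sense of Tykhonov, close in spirit to Visintin \cite{V}, and it represents mixtures by an auxiliary uniform variable as in Aumann \cite{Au}. The contribution here is to reduce the whole theorem to this lemma and one recursion.

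Section \ref{AG} sets up the model and proves the lemma. Section \ref{FP} proves the main theorem. These two sections are self-contained. Section \ref{OMD} applies the lemma to the companion result of \cite{H} on online mirror descent, and Section \ref{MFG} recalls how mean field games fit in.

\section{Anonymous Games}\label{AG}

\subsection{Model}

The players form a probability space $(I,\lambda)$, and the actions lie in a metric space $(V,\dd_V)$ with its Borel $\sigma$-field. Player $i$ chooses in a set $A_i\subseteq V$. We assume that there are $v\in V$ and $M>0$ such that almost every $A_i$ lies in the ball of centre $v$ and radius $M$. A \emph{profile} is a measurable map $\Psi:I\to V$ with $\Psi(i)\in A_i$ for almost every $i$. Profiles that agree almost everywhere are identified, and $\A$ denotes the set of profiles.

Write $\langle f,\nu\rangle=\int_V f\,\dd\nu$. The distribution $\Psi\sharp\lambda$ of a profile belongs to the space $\mes_1(V)$ of probability measures with a finite first moment, which carries the metric
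$$\dd_1(\nu,\nu')=\sup\{\langle f,\nu-\nu'\rangle \;:\; f:V\to\R \text{ is 1-Lipschitz}\}.$$
Let $\K_0$ be the set of \emph{finite} convex combinations of distributions of profiles, and let $\K$ be its closure in $\mes_1(V)$. The cost is a function $J:V\times\K\to\R$, and we write $J_\mu=J(\cdot,\mu)$. The following conditions $\Hyp$ are in force in Sections \ref{AG} to \ref{OMD}:
\begin{enumerate}[(i)]
\item each $A_i$ is compact, and $\{i: A_i\cap U\neq\emptyset\}$ is measurable for every open $U\subseteq V$;
\item each $J_\mu$ is lower semicontinuous, and integrable with respect to every element of $\K$;
\item $\K$ is compact; we denote its diameter by $D$;
\item for each $\mu\in\K$ there is a measurable set $I_\mu$ of full measure such that, for $i\in I_\mu$, the function $J_\mu$ has exactly one minimiser $b_\mu(i)$ on $A_i$.
\end{enumerate}

These conditions follow from the assumptions of \cite[Theorem 3.1]{H}. There $I$ is a topological space and $i\mapsto A_i$ is continuous, so the sets in (i) are open. The integrability in (ii) is part of the definition of a monotone cost in \cite{H}. That paper also requires $\lambda$ to be nonatomic, $J$ to be jointly lower semicontinuous and the minimal cost to be continuous, none of which we use.

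\subsection{Nash Equilibria and Regret}

Set $b_\mu(i)=v$ for $i\notin I_\mu$. We first check that $b_\mu$ is a profile, by a standard argument on measurable correspondences (cf.\ \cite{CV}).

\begin{lemma}\label{meas}
For every $\mu\in\K$ the map $b_\mu$ is measurable.
\end{lemma}

\begin{proof}
The compact set $A_i$ meets a closed set $E$ if and only if it meets the open $1/k$-neighbourhood of $E$ for every $k$. So $\{i:A_i\cap E\neq\emptyset\}$ is measurable. For closed $F$ let $m_F(i)=\min_{A_i\cap F}J_\mu$, with $\min\emptyset=+\infty$. Taking $E=F\cap\{J_\mu\le t\}$ shows that $m_F$ is measurable. Finally, for $i\in I_\mu$ we have $b_\mu(i)\in F$ if and only if $m_F(i)=m_V(i)$.
\end{proof}

\begin{definition}
A profile $\tilde\Psi$ with distribution $\NEe$ is a Nash equilibrium if $\tilde\Psi(i)$ minimises $J_{\NEe}$ on $A_i$ for almost every $i$. We then call $\NEe$ an equilibrium distribution.
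\end{definition}

Define $\Theta:\K\to\K_0$ by $\Theta(\mu)=b_\mu\sharp\lambda$. The equilibrium distributions are exactly the fixed points $\NEe$ of $\Theta$, and each determines its profile $\tilde\Psi=b_{\NEe}$. The \emph{regret} of $\nu\in\K_0$ against $\mu\in\K$ is
$$R(\nu,\mu)=\langle J_\mu,\nu-\Theta(\mu)\rangle .$$
It is nonnegative when $\nu$ is the distribution of a profile, and hence for all $\nu\in\K_0$. Consequently
\begin{equation}\label{opt}
\langle J_\mu,\nu-\nu'\rangle=R(\nu,\mu)-R(\nu',\mu)\le R(\nu,\mu)\qquad\text{for all }\nu,\nu'\in\K_0 .
\end{equation}
The first argument of $R$ will always be a finite mixture. Limits will enter only through the second.

\begin{lemma}\label{key}
Let $\mu\in\K$ and $\nu_k\in\K_0$. If $R(\nu_k,\mu)\to0$, then $\nu_k\to\Theta(\mu)$ in $\dd_1$.
\end{lemma}

\begin{proof}
Since $\K$ is compact, it suffices to assume that $\nu_k\to\nu$ and prove that $\nu=\Theta(\mu)$. Write $\nu_k$ as a finite mixture $\sum_j t_{k,j}\,\Psi_{k,j}\sharp\lambda$. Cut $[0,1]$ into intervals of lengths $t_{k,j}$, and put $X_k(i,u)=\Psi_{k,j}(i)$ for $u$ in the $j$-th interval. Then $X_k$ has law $\nu_k$ under $\lambda\otimes\dd u$, and $X_k(i,u)\in A_i$ almost everywhere. Thus
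$$R(\nu_k,\mu)=\int_{I\times[0,1]}\big[J_\mu(X_k(i,u))-J_\mu(b_\mu(i))\big]\,\dd\lambda(i)\,\dd u .$$
The integrand is nonnegative, so it tends to $0$ in $L^1$, and almost everywhere after passing to a subsequence. By lower semicontinuity, for almost every $(i,u)$, each accumulation point of $X_k(i,u)$ in the compact set $A_i$ minimises $J_\mu$ on $A_i$, and so equals $b_\mu(i)$. Hence $X_k(i,u)\to b_\mu(i)$ almost everywhere. For every 1-Lipschitz $f$ we have $|f(X_k)|\le|f(v)|+M$, so dominated convergence gives $\langle f,\nu\rangle=\lim_k\langle f,\nu_k\rangle=\langle f,\Theta(\mu)\rangle$.
\end{proof}

\subsection{Monotone Costs}

\begin{definition}
The cost $J$ is monotone if $\langle J_\mu-J_{\mu'},\mu-\mu'\rangle\ge0$ for all $\mu,\mu'\in\K$.
\end{definition}

\begin{corollary}\label{unique}
A game with a monotone cost has at most one Nash equilibrium.
\end{corollary}

\begin{proof}
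If $\mu$ and $\nu$ are fixed points of $\Theta$, then $R(\nu,\mu)+R(\mu,\nu)=\langle J_\mu-J_\nu,\nu-\mu\rangle\le0$. So $R(\nu,\mu)=0$, and Lemma \ref{key} for a constant sequence gives $\nu=\Theta(\mu)=\mu$.
\end{proof}

\section{Fictitious Play in Anonymous Games}\label{FP}

Fictitious play starts from any $\Psi_1\in\A$, with $\av_1=\eta_1=\Psi_1\sharp\lambda$. In round $n+1$ the players use the profile $\Psi_{n+1}=b_{\av_n}$. The distribution of play and its average therefore evolve by
\begin{equation}\label{fp}
\eta_{n+1}=\Theta(\av_n),\qquad \av_{n+1}=\frac{n}{n+1}\,\av_n+\frac1{n+1}\,\eta_{n+1}.
\end{equation}
All these measures belong to $\K_0$.

\begin{theorem}[{\cite[Theorem 3.1]{H}}]\label{main}
Assume that $\Hyp$ holds, that $J$ is monotone, and that for some $C>0$
\begin{equation}\label{lip}
|J(a,\mu)-J(a,\mu')-J(a',\mu)+J(a',\mu')|\le C\,\dd_V(a,a')\,\dd_1(\mu,\mu')
\end{equation}
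for all $a,a'\in V$ and $\mu,\mu'\in\K$. Then the game has exactly one Nash equilibrium, and both $\eta_n$ and $\av_n$ converge in $\dd_1$ to its distribution $\NEe$.
\end{theorem}

The statement in \cite{H} also assumes $|J(a,\mu)-J(a,\mu')|\le C\,\dd_1(\mu,\mu')$, which we do not need.

\begin{proof}
By \eqref{lip}, the function $J_\mu-J_{\mu'}$ is Lipschitz with constant $C\,\dd_1(\mu,\mu')$. Write $J_\mu=J_{\mu'}+(J_\mu-J_{\mu'})$ in the definition of $R(\nu,\mu)$ and apply \eqref{opt} to the first term. This gives
\begin{equation}\label{move}
R(\nu,\mu)\le R(\nu,\mu')+C\,\dd_1(\mu,\mu')\,\dd_1(\nu,\Theta(\mu))\qquad(\nu\in\K_0,\ \mu,\mu'\in\K).
\end{equation}
We use this inequality once in each of three steps.

\medskip\noindent
\emph{Step 1: consecutive plays are close.} If $\mu_k\to\mu$ in $\K$, then $R(\Theta(\mu_k),\mu)\le CD\,\dd_1(\mu,\mu_k)\to0$ by \eqref{move}. By Lemma \ref{key}, $\Theta$ is continuous on the compact set $\K$, hence uniformly continuous. Since $\dd_1(\av_n,\av_{n+1})\le D/(n+1)$, we get
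$$\epsilon_n:=\dd_1(\eta_{n+1},\eta_{n+2})\to0 .$$

\noindent
\emph{Step 2: the regret $\phi_n:=R(\av_n,\av_n)$ tends to zero.} By \eqref{fp},
$$\sigma_n:=\av_{n+1}-\eta_{n+1}=n(\av_n-\av_{n+1})=\frac n{n+1}(\av_n-\eta_{n+1}).$$
Using these three expressions in turn, the second together with monotonicity, we find
$$\phi_{n+1}-R(\eta_{n+1},\av_{n+1})=\langle J_{\av_{n+1}},\sigma_n\rangle\le\langle J_{\av_n},\sigma_n\rangle=\frac n{n+1}\,\phi_n .$$
Since $R(\eta_{n+1},\av_n)=0$, inequality \eqref{move} gives $R(\eta_{n+1},\av_{n+1})\le CD\epsilon_n/(n+1)$. Therefore $(n+1)\phi_{n+1}\le n\phi_n+CD\epsilon_n$, and
$$0\le\phi_n\le\frac{\phi_1+CD(\epsilon_1+\dots+\epsilon_{n-1})}{n}\to0 .$$

\noindent
\emph{Step 3: conclusion.} Suppose that $\av_{n_k}\to\mu$. By \eqref{move},
$$R(\av_{n_k},\mu)\le\phi_{n_k}+CD\,\dd_1(\mu,\av_{n_k})\to0,$$
so Lemma \ref{key} gives $\mu=\Theta(\mu)$. Thus every accumulation point of $(\av_n)$ is an equilibrium distribution. Since $\K$ is compact, an equilibrium distribution $\NEe$ exists. It is unique by Corollary \ref{unique}, so $\av_n\to\NEe$. Finally $\eta_{n+1}=\Theta(\av_n)\to\Theta(\NEe)=\NEe$.
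\end{proof}

\section{Online Mirror Descent}\label{OMD}

Lemma \ref{key} also removes the disintegration argument from the proof of \cite[Theorem 4.1]{H}. Condition \eqref{lip} is not assumed in this section.

\subsection{The Algorithm}

Let $W$ be a normed space with $\bigcup_iA_i\subseteq W\subseteq V$. Suppose that the $A_i$ are convex and that almost all of them lie in one ball of $W$. Let $h:W\to\R$ be bounded on this ball and strongly convex, in the sense that for some $\kappa>0$
$$h(ta+(1-t)a')\le t\,h(a)+(1-t)h(a')-\kappa\,t(1-t)\|a-a'\|^2\qquad(a,a'\in W,\ t\in[0,1]).$$
Suppose that, for every distribution $\eta$ of a profile, $J_\eta$ is convex on $W$ and has a subgradient $y(a,\eta)\in W^*$ at each $a\in W$. Given $\Psi_0\in\A$, a bounded map $\Phi_0:I\to W^*$ and steps $\beta_n>0$, the algorithm is
\begin{equation}\label{omd}
\begin{aligned}
\eta_n&=\Psi_n\sharp\lambda,\\
\Phi_{n+1}(i)&=\Phi_n(i)-\beta_n\,y(\Psi_n(i),\eta_n),\\
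\Psi_{n+1}(i)&=\arg\max_{a\in A_i}\ \big[\langle\Phi_{n+1}(i),a\rangle-h(a)\big].
\end{aligned}
\end{equation}
As in \cite{H}, we consider a well defined run: the maxima are attained and the $\Psi_n$ are measurable.

\subsection{Convergence Result}

Here, as in \cite{H}, one hypothesis refers to the equilibrium, so we take the equilibrium as given. Its existence without \eqref{lip} is a separate statement, \cite[Theorem 2.1]{H}, which we do not reprove.

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{H}}]
Assume that $\Hyp$ holds and that $J$ is monotone. Let $\tilde\Psi$ be a Nash equilibrium, necessarily unique, with distribution $\NEe$. Suppose that for some $k>0$, all $n$ and almost every $i$,
$$\|y(\Psi_n(i),\eta_n)\|_{W^*}\le k,\qquad\|y(\Psi_n(i),\NEe)\|_{W^*}\le k .$$
If $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$, for instance if $\beta_n=1/n$ for $n\ge1$, then $\eta_n\to\NEe$ in $\dd_1$.
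\end{theorem}

We use the Fenchel coupling, as \cite{H} does, through the usual three-point identity (cf.\ \cite{CT}). The fact about real sequences proved in the last paragraph is also classical (cf.\ \cite{AIS}).

\begin{proof}
By Lemma \ref{key}, it suffices to show that $\psi_n:=R(\eta_n,\NEe)\to0$. Fix $i$ outside a null set, and write $a_n=\Psi_n(i)$, $\tilde a=\tilde\Psi(i)$ and $y_n=y(a_n,\eta_n)$. For $n\ge1$ and $a\in A_i$ set
$$F_n(a)=h(a)-h(a_n)-\langle\Phi_n(i),a-a_n\rangle\ge0 .$$
Strong convexity gives $0\le F_n(ta+(1-t)a_n)\le tF_n(a)-\kappa t(1-t)\|a-a_n\|^2$. Dividing by $t$ and letting $t\to0$ yields $F_n(a)\ge\kappa\|a-a_n\|^2$. By \eqref{omd},
$$F_{n+1}(a)+F_n(a_{n+1})=F_n(a)+\beta_n\langle y_n,a-a_{n+1}\rangle .$$
The choice $a=a_n$ gives $\|a_{n+1}-a_n\|\le k\beta_n/(2\kappa)$. With $c=k^2/(2\kappa)$, the choice $a=\tilde a$ then gives
$$\beta_n\big[J_{\eta_n}(a_n)-J_{\eta_n}(\tilde a)\big]\le\beta_n\langle y_n,a_n-\tilde a\rangle\le F_n(\tilde a)-F_{n+1}(\tilde a)+c\beta_n^2 .$$
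Sum over $1\le n\le N$. The resulting right side is bounded above uniformly in $N$ and $i$, because $F_1(\tilde a)$ is bounded uniformly in $i$. Integrate the left side over $i$. Since $\psi_n\le\langle J_{\eta_n},\eta_n-\NEe\rangle$ by monotonicity, we obtain $\sum\beta_n\psi_n<\infty$.

Next, $J_{\NEe}(a_{n+1})-J_{\NEe}(a_n)\le\langle y(a_{n+1},\NEe),a_{n+1}-a_n\rangle\le c\beta_n$. Hence $0\le\psi_{n+1}\le\psi_n+c\beta_n$, and
$$\psi_{n+1}^2-\psi_n^2\le2c\beta_n\psi_n+c^2\beta_n^2 .$$
The right side is summable, so $\psi_n$ converges. Its limit is $0$, because $\sum\beta_n\psi_n<\infty$ and $\sum\beta_n=\infty$.
\end{proof}

\section{Application to First Order Mean Field Games}\label{MFG}

We close by recalling how the model of \cite[Section 5]{H} enters Theorem \ref{main}. Let $\lambda=m_0$ be a probability measure on $\R^d$ with compact support $I$. For a fixed $r>0$ set
$$A_x=\{\gamma\in H^1([0,T],\R^d):\gamma(0)=x,\ \|\dot\gamma\|_{L^2}\le r\},\qquad V=\bigcup_{x\in I}A_x,$$
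and give $V$ the uniform distance. With $e_t(\gamma)=\gamma_t$, the cost is
$$J(\gamma,\eta)=\int_0^T\big[L(\gamma_t,\dot\gamma_t)+f(\gamma_t,e_t\sharp\eta)\big]\,\dd t+g(\gamma_T,e_T\sharp\eta).$$

\begin{corollary}
Suppose that:
\begin{enumerate}[(i)]
\item $\gamma\mapsto\int_0^TL(\gamma_t,\dot\gamma_t)\,\dd t$ is bounded and lower semicontinuous on $V$;
\item $f,g:\R^d\times\mes_1(\R^d)\to\R$ are continuous and monotone, and satisfy \eqref{lip} on $\R^d\times\mes_1(\R^d)$;
\item for every $\eta\in\K$, the optimal path in $A_x$ is unique for $m_0$-almost every $x$.
\end{enumerate}
Then the game has a unique equilibrium, and fictitious play converges to it.
\end{corollary}

\begin{proof}
The sets $A_x$ and $V$ are uniformly closed, by weak compactness of balls in $L^2$, and hence compact by the Arzel\`a--Ascoli theorem. So $\K$ is compact. The $A_x$ are translates of one another, so the sets in $\Hyp$(i) are open in $I$. The rest of $\Hyp$ follows directly from the assumptions. By Fubini's theorem, $J$ inherits monotonicity from $f$ and $g$. Since each $e_t$ is 1-Lipschitz, $J$ satisfies \eqref{lip} with constant $C(T+1)$. Theorem \ref{main} applies.
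\end{proof}

\end{document}
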